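# Good on Average: Unifying Reinforcement Learning and Regret Minimization Without a Stationarity Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no-regret learning is possible wherever ordinary reinforcement learning could learn the adversary's averages. Let $\mathcal M$ be any class of environments of metric dimension $d$ whose fixed members can be learned to accuracy $\varepsilon$ in $n$ episodes. One algorithm attains average regret $8\varepsilon$ after $\mathrm{poly}(d,n,1/\varepsilon)$ episodes against every adaptive adversary whose mixtures stay in $\mathcal M$. It is not told what the adversary can change, and the dependence on $d$ cannot be removed. For tabular Markov decision processes (MDPs), we characterize these adversaries exactly and give a polynomial-time algorithm with regret $\mathrm{poly}(S,A,H)\sqrt T$, up to logarithms. This one guarantee covers MDPs with adversarial losses, perfect-recall games, stacked combinations of the two, and environments in which every transition changes. It needs no stationarity oracle, hidden states or branching.

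## 1 Introduction

Reinforcement learning (RL) and computational game theory learn from the same kind of experience, but their guarantees rest on different assumptions. Q-learning merges all histories that lead to a state, and needs the environment to stay fixed. Counterfactual regret minimization (CFR) tolerates a changing opponent, but works on the whole tree of histories.

D'Amico-Wong, Zhang, Lanctot and Parkes (2024) asked for one algorithm with both strengths, including in environments that are only partly stationary. Their algorithm, ABCs, tests each transition for *child stationarity* and branches where the test fails. The test reads hidden states. The equilibrium guarantee assumes a perfect test and has no rate.

We start from a property that their two settings share. In an MDP with fixed transitions, and also in a perfect-recall game, every *average* of the environments that the learner may face is again an MDP on the learner's states. RL could therefore learn a best response to any such average, if the average were held still. We prove that this suffices, although the learner never gets to interact with an average held still.

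1. **A general equivalence (Theorem 3.2).** For every finite-dimensional class, learning a fixed member and achieving low regret against an adversary confined to an unknown convex subset have polynomially related sample complexities.
2. **A structure theorem (Theorem 4.2).** All mixtures of a set of MDPs are MDPs if and only if each state is child stationary or *parent stationary*. The second condition says that the law of the path into the state does not change.
3. **An efficient algorithm (Theorem 4.3).** In every such environment, a polynomial-time algorithm has regret $\tilde O(HS^4A^2\sqrt T)$ without knowing which states are of which kind.

### 1.1 Related Work

Polynomial $\sqrt T$ regret is known for fixed unknown transitions with adversarial losses (Jin et al., 2020; Li and Tsuchiya, 2026; Zhang, 2026). It is also known for perfect-recall trees (Kozuno et al., 2021; Fiegel et al., 2023). For arbitrary sequences of MDPs, regret is exponential in the horizon (Tian et al., 2021).

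Intermediate results pay for the total change in the transitions (Jin et al., 2023), or exponentially for the number of adversarial steps (Schlisselberg et al., 2026). The latter rate becomes $T^{2/3}$ when those steps are unknown. Our bounds depend on neither quantity. Lanctot et al. (2012) analyze CFR in *well-formed* imperfect-recall games, a precursor of parent stationarity, when the game is known.

For general classes, Foster et al. (2022) characterize adversarial learning through the convex hull of the entire class. For MDPs that hull is exponentially hard. The closest results to Theorem 3.2 are those of Liu, Wei and Zimmert (2025) and Chen and Rakhlin (2025). They confine the adversary to one set from a given family and pay for the logarithm of the family's size. We compete over all convex subsets of the class at once. That logarithm can be linear in $T$ even in dimension $O(\log T)$ (Appendix C).

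## 2 Preliminaries

### 2.1 Environments and Regret

Let $\Pi$ and $\mathcal O$ be finite sets of policies and outcomes, with a known loss $c:\mathcal O\to[0,1]$. Neither cardinality enters our bounds. An *environment* is a map $M:\Pi\to\Delta(\mathcal O)$. Write $L_M(\pi)=\mathbb E_{o\sim M(\pi)}c(o)$, extended linearly to distributions over policies. For a linear combination $F$ of environments and $q\in\Delta(\Pi)$, put
$$\|F\|_q=\mathbb E_{\pi\sim q}\|F(\pi)\|_1,\qquad \|F\|=\max_\pi\|F(\pi)\|_1 .$$
A class $\mathcal M$ has *dimension* at most $d\ge1$ if, for each $\alpha\in(0,1]$, it contains an $\alpha$-net in $\|\cdot\|$ of size at most $(2/\alpha)^d$.

In episode $t\le T$, an adversary chooses $M_t$ using the entire past. The learner simultaneously draws a policy $\pi$ and sees only $o_t\sim M_t(\pi)$. Its regret is
$$\mathrm{Reg}_T=\sum_t c(o_t)-\min_{\pi\in\Pi}\sum_tL_{M_t}(\pi).$$
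The adversary is **$\mathcal M$-admissible** if every $M_t$ lies in a fixed convex set $\mathcal K\subseteq\mathcal M$. The learner knows $\mathcal M$ and $T$, but not $\mathcal K$. The notation $\tilde O$ hides logarithms of the parameters, including the failure probability $\delta$.

### 2.2 Markov Decision Processes

In the tabular setting there are $S$ states in total, arranged in $H$ layers, with one initial state $s_1$ and $A$ actions. A *path* to $s$ is a sequence $\tau=(s_1,a_1,\dots,s)$. Policies map paths to actions. A possibly randomized policy is *Markov* if it uses only the current state. An outcome lists the states, actions and step losses. Step losses are nonnegative and sum to $c(o)\le1$.

An environment $M$ is an *MDP* if, under every policy, given the path to $s$ and the action $a$, the next state has law $P_M(\cdot\mid s,a)$ and the step loss has mean $\ell_M(s,a)$. Let $w_M(\tau)$ be the product of the transition probabilities along $\tau$.

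### 2.3 Finite Zero-Sum Games

Consider a finite two-player game whose realized losses sum to one. The opponent's mixed strategies induce a convex set of environments for each player. Let $\bar\mu,\bar\nu$ be the players' average mixed strategies, and let $L$ be the first player's expected loss. Adding the two regrets gives
$$\max_\nu L(\bar\mu,\nu)-\min_\mu L(\mu,\bar\nu)=\big(\mathrm{Reg}^{(1)}_T+\mathrm{Reg}^{(2)}_T\big)/T. \tag{1}$$
Thus our regret bounds also bound exploitability in self-play.

## 3 Unifying Reinforcement Learning and Regret Minimization

### 3.1 Stationary Learners

An *$(n,\varepsilon)$-learner* for $\mathcal M$ plays $n-1$ episodes against a fixed environment and outputs an $n$th policy. For each $M\in\mathcal M$, the output's expected loss is at most $\min_\pi L_M(\pi)+\varepsilon$.

Extend the learner arbitrarily to all outcome sequences. For any environment $M$, let $p(M)$ be the law of its output. Let $q(M)$ be the average of the laws of its $n$ policies.

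**Lemma 3.1.** *For any two environments,*
$$L_{M'}(p(M))\le L_M(p(M))+n\|M-M'\|_{q(M')}.$$

*Proof.* Run the learner on both environments with the same coins, and play its output once. Couple the outcomes maximally while the runs agree. They diverge with probability at most $\Delta=\frac n2\|M-M'\|_{q(M')}$. Both $L_{M'}(p(M))$ and $L_M(p(M))$ are therefore within $\Delta$ of $L_{M'}(p(M'))$. ∎

### 3.2 The RETRO Algorithm

We would like to run the stationary learner on the average of recent environments, but those environments can no longer be queried. RETRO runs it on a guess of that average. It then adds the learner's queries to a list that is played occasionally in all later episodes. The guess itself is never checked. Convexity will imply that few guesses can be wrong.

**Parameters.** Let $\varepsilon\le1/2$. As functions of $\alpha$, define
$$m=2\lceil d\log_2(2/\alpha)\rceil+2,\qquad r=\min\{j\ge1:2^j>(2j+1)^{2m}\},$$
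$$K=\lceil4nrm^2/\varepsilon\rceil,\qquad J=\lceil m/\varepsilon^2\rceil .$$
Take the largest power $\alpha$ of $1/2$ with $\alpha\le\varepsilon^2/(8nrK)$. It exists because $r$ and $K$ grow polylogarithmically in $1/\alpha$. Fix an $\alpha$-net $\mathcal N\subseteq\mathcal M$ with $|\mathcal N|<2^{m/2}$. Divide time into $K$ phases of $J$ blocks, each of $B=\lfloor T/(KJ)\rfloor$ episodes.

**Hypotheses and tests.** A *hypothesis* is a tuple $\theta\in\mathcal N^m$. Let $\mathcal N_\theta$ contain the net points within $2m\alpha$ of some combination $\sum_j\sigma_j\theta_j$ with $\sigma\in\{-1,0,1\}^m$.

The *tests* are the functions $f(\pi,o)=\operatorname{sign}(U(\pi)(o)-U'(\pi)(o))$ for $U,U'\in\mathcal N$. Consider a block whose policies are drawn from $\mu$. A net point $U$ *passes* the block if every test has empirical mean within $2\alpha$ of its mean under $\pi\sim\mu$, $o\sim U(\pi)$.

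> **Algorithm 1: RETRO.** Set $\Theta=\mathcal N^m$. For each phase $k=1,\dots,K$:
>
> 1. Restart Hedge on the experts $\{p(U):U\in\mathcal N\}$, tuned for $J$ rounds.
> 2. For each block $i$ of the phase:
>    - Let $p_i$ be Hedge's mixture. Draw each episode's policy from $\mu_i=\big(1-\frac{(k-1)\varepsilon}K\big)p_i+\frac\varepsilon K\sum_{l<k}q_l$.
>    - Delete $\theta$ from $\Theta$ if no point of $\mathcal N_\theta$ passes the block. For each remaining $\theta$, choose a passing point $U_i^\theta\in\mathcal N_\theta$.
>    - Let $\hat M_i$ be the mean of $U_i^\theta$ over $\theta\in\Theta$. Give Hedge the losses $L_{\hat M_i}(p(U))$.
> 3. Let $\hat Z_k$ be the mean of the phase's $\hat M_i$, and set $q_k=q(\hat Z_k)$.
>
> Play arbitrarily in leftover episodes, or if $\Theta$ becomes empty.

### 3.3 Convergence Guarantees

**Theorem 3.2.** *Let $\mathcal M$ have dimension at most $d$ and an $(n,\varepsilon)$-learner, with $\varepsilon\le1/2$. There is $T_0=\tilde O(d^{13}n^5/\varepsilon^9)$ such that, for every $T\ge T_0$ and every $\mathcal M$-admissible adversary, RETRO has $\mathrm{Reg}_T\le8\varepsilon T$ with probability at least $1-\delta$.*

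The proof is in Appendix A. Conversely, a single environment is a convex set. A no-regret algorithm therefore gives a stationary learner, by outputting the policy of a uniformly random episode. The two problems are equivalent up to a polynomial in $d$, $n$ and $1/\varepsilon$.

The dimension has to appear in this equivalence.

**Theorem 3.3.** *For every $T\ge2$ there is a class of dimension $O(T\log T)$ with the following properties. Its fixed members can be learned to accuracy $1/j!$ from $j$ episodes, for every $j$. Every algorithm has regret $T$ with probability at least $1/2$ against some admissible adversary.*

*Proof.* Choose secrets $b,k_1,\dots,k_T\in[4T]$. A policy submits a guess for each secret. Environment $E_t$ gives loss zero if $b$ is guessed and loss one otherwise. It reveals $t,k_1,\dots,k_t$, and it also reveals $b$ if $k_t$ was guessed. Let $\mathcal M$ be the union, over all secrets, of $\operatorname{conv}\{E_1,\dots,E_T\}$. It has $\alpha$-nets of size $(4T)^{T+1}(3/\alpha)^T$.

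Against a fixed mixture, submit all keys seen so far. This reveals $b$ unless the $j$ independent indices are strictly increasing, which has probability at most $1/j!$.

Now draw the secrets uniformly and play $E_t$ in episode $t$. Consider the run in which every guess is treated as wrong. In episode $t$ of this run, the guesses of $b$ and $k_t$ are each correct with probability $1/(4T)$. With probability at least $1/2$ none of these guesses is correct, and the real run coincides with this one. Its regret is then $T$. ∎

## 4 Learning with PALs

RETRO is computationally expensive and its rate is slow. For tabular MDPs, both problems can be removed by understanding what admissibility means.

### 4.1 Parent Stationarity

**Definition 4.1.** Fix a set $\mathcal K$ of MDPs. A state $s$ is *parent stationary* if the vectors $(w_M(\tau))_{\tau\text{ to }s}$, for $M\in\mathcal K$, are all multiples of one vector. It is *child stationary* if, for each action $a$, $P_M(\cdot\mid s,a)$ and $\ell_M(s,a)$ are the same in all $M\in\mathcal K$ in which $s$ is reachable.

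The second notion is an observed-state version of the one used by ABCs. The first reverses time. The adversary may change how often a policy reaches $s$, but not the conditional law of the path it took.

**Theorem 4.2.** *Every mixture of members of $\mathcal K$ is an MDP if and only if every state is parent stationary or child stationary. In that case, the set $\mathcal B$ of parent-stationary states contains $s_1$, and no trajectory that leaves $\mathcal B$ returns to it.*

*Proof.* In a mixture with weights $\lambda_M$, the transition law and mean loss after a path $\tau$ are averages with weights proportional to $\lambda_Mw_M(\tau)$. At a parent-stationary state, these normalized weights do not depend on $\tau$. At a child-stationary state, the averages do not depend on the weights. This proves sufficiency.

For necessity, let $s\notin\mathcal B$. Choose $M,M'$ whose vectors $w_M,w_{M'}$ at $s$ are linearly independent, and let $M''$ be their even mixture. Path probabilities are linear in the environment, so
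$$(w_M+w_{M'})P_{M''}(u\mid s,a)=w_MP_M(u\mid s,a)+w_{M'}P_{M'}(u\mid s,a).$$
Independence forces $P_M(u\mid s,a)=P_{M'}(u\mid s,a)$. The same argument applies to $\ell$. Every other nonzero vector is independent of $w_M$ or of $w_{M'}$, so $s$ is child stationary.

If the common probability $P(u\mid s,a)$ is positive, the vectors of $M$ and $M'$ at $u$ are already independent on the paths through $(s,a)$. Hence $u\notin\mathcal B$. Finally, $s_1$ has only one path, so $s_1\in\mathcal B$. ∎

Every admissible environment thus has an upstream part suited to CFR-style updates and a downstream part that is a fixed MDP. Our algorithm, PALs (**P**arent-**A**ware **L**earner**s**), does not locate the boundary. It makes crossing the boundary an action.

### 4.2 Estimating Reach Probabilities

Between $(s,a)$ and each state $u$ of the next layer, insert a *gate* with two actions. *Continue* moves to $u$. *Hand over* lets an optimistic planner finish the episode from $u$, and counts as a terminal action.

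From now on, a *node* $s$ is a state or a gate. A *pair* $x=(s,a)$ is a node with one of its actions. An *edge* $e=(x,u)$ is a pair with a possible next node. There are at most $N=3S^2A$ objects of each kind, and the depth is at most $\bar H=2H$. For a large absolute constant $C_0$, set
$$\iota=C_0\ln\frac{2NT}\delta,\quad n_0=256\bar H^2\iota,\quad\Lambda=\bar H\sqrt T,\quad\kappa=\frac{240Nn_0}\Lambda,\quad k_0=\lceil\log_2T\rceil+1 .$$
We assume $N\kappa\le1/2$, since otherwise Theorem 4.3 follows from $\mathrm{Reg}_T\le T$. In particular, $\Lambda\ge\iota\ge1$.

**Exploration.** Each node $s$ has a Markov *anchor* policy $\psi_s$, initially arbitrary. To *explore* $x=(s,a)$, follow $\psi_s$, play $a$ if $s$ is reached, and finish arbitrarily. Let $n(x)$ count the explorations of $x$ that reach $s$. Let $n(e)$ count those that then traverse $e=(x,u)$. Counts cover the interval $I$ since the last change of any anchor. We call the periods between changes *epochs*.

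**Snapshots.** Call $e=(x,u)$ *kept* if $n(e)\ge n_0$. For a kept edge, put
$$\epsilon_e=\sqrt{\iota/n(e)},\qquad\tilde P(e)=\frac{n(e)}{n(x)}\Big(\frac{1+\epsilon_e}{1-\epsilon_e}\Big)^2 .$$
Put $\tilde P(e)=0$ for other edges. A *snapshot* is $(|I|,\tilde P)$. In the empty snapshot both are zero.

Given a Markov policy $\pi$, assign a path $\tau$ the weight $|I|\,\pi(\tau)\prod_{e\in\tau}\tilde P(e)$, where $\pi(\tau)$ is the product of its action probabilities. Define:

- $\tilde D^\pi(s)$, the total weight of paths to $s$, and $\tilde D^\pi(s,a)=\tilde D^\pi(s)\pi(a\mid s)$;
- $\beta^\pi_e(s)$, the fraction of this weight on paths through $e$, taken to be zero if the total is zero;
- $\beta_0^\pi(s)=1$, for one extra index $0$.

Both $\tilde D^\pi(s)$ and $\beta^\pi(s)$ depend only on the policy at earlier layers.

**Anchor test.** After each episode, use the current counts to check
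$$\kappa\max_\pi\tilde D^\pi(s)\le8\big(n(s,a)+\iota\big)\qquad\text{for every pair }(s,a). \tag{2}$$
If (2) fails at a node whose anchor has changed fewer than $k_0$ times, replace one such node's anchor by the maximizer and begin a new epoch.

### 4.3 The PALs Algorithm

**The planner.** Let $k(x)$ count all earlier visits to an original pair $x$ during hand-overs. Let $\hat P,\hat\ell$ be the empirical means from those visits. Put $\sigma(x)=\min\{1,\sqrt{S\iota/k(x)}\}$, with $\sigma(x)=1$ if $k(x)=0$. By backward induction, set $\underline Q(x)=0$ if $\sigma(x)=1$, and otherwise set
$$\underline Q(x)=\max\{0,\hat\ell(x)+\hat P\underline V(x)-\sigma(x)\},\qquad\text{where }\underline V(s)=\min_a\underline Q(s,a).$$
The planner acts greedily, breaking ties in a fixed order. A hand-over earns the *rebate* $2\min\{1,2\sum_x\sigma(x)\}$, summed over the pairs the planner visits. Other episodes have rebate zero.

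To form the *adjusted* step losses, charge the planner's losses to the hand-over action, add $2-\text{rebate}$ to the terminal step, and divide every step loss by three. Adjusted losses are nonnegative and sum to at most one.

**How PALs chooses actions.** Each node holds its own snapshot and weights $Y_s(e,a)$, where $e$ is an edge or $0$. Working forward through the layers, each node uses its snapshot to set
$$\pi_t(a\mid s)\propto\sum_e\beta^{\pi_t}_e(s)Y_s(e,a),\qquad b_t(s,a)=\min\{1,\Lambda/\tilde D^{\pi_t}(s,a)\},$$
with $\Lambda/0=\infty$.

**Q-value updates.** Along a trajectory $x_h=(s_h,a_h)$ with adjusted losses $y_h$, compute backward
$$\hat W_h=y_h+(1-b_t(x_{h+1}))^2\hat W_{h+1},\qquad\hat Q_h=(1-b_t(x_h))\hat W_h,$$
with $\hat W_h=y_h$ at the last step. If $\hat Q_h\ne0$, multiply each weight $Y_{s_h}(e,a)$ by $1+\rho_t(s_h,e,a)$, where
$$\rho_t(s_h,e,a)=\frac{\Lambda\,\beta^{\pi_t}_e(s_h)}{6\tilde D^{\pi_t}(s_h)}\,\hat Q_h\Big(1-\frac{\mathbf 1[a=a_h]}{\pi_t(a\mid s_h)}\Big). \tag{3}$$
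Set $\rho_t=0$ wherever no update occurs.

The edge index is what permits a $\sqrt T$ rate. We can afford only about $\sqrt T$ exploration episodes, which leaves errors of order $T^{-1/4}$ in the importance weights. To first order, these errors are an unknown linear combination of the $\beta_e$. Having low regret under each $\beta_e$ separately leaves only the squared error.

> **Algorithm 2: PALs.** At the start of an epoch, clear the exploration counts. Give every node the empty snapshot and unit weights, and give every pair a *meter* set to zero. In each episode:
>
> 1. Explore a random pair, choosing each pair with probability $\kappa$.
> 2. With the remaining probability, play $\pi_t$, apply (3), and add $b_t(x)$ to the meter of each visited pair $x$.
> 3. Run the anchor test.
> 4. If the epoch continues, *refresh* every node with a meter of at least $10\Lambda$. It takes the current snapshot and resets its weights and meters.
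>
> In place of its $k_0$th refresh in an epoch, a node is *retired* for the rest of that epoch. It then plays uniformly, has $b_t=0$, and makes no updates.

**Convergence Guarantees.** The following theorem is proved in Appendix B.

**Theorem 4.3.** *Let an adaptive adversary choose transitions and losses from an unknown convex set of MDPs. With probability at least $1-\delta$, PALs has*
$$\mathrm{Reg}_T=O\big(HS^4A^2\iota^3\sqrt T\big)$$
*against the best path-dependent policy. It uses one trajectory and $O(S^4A^2)$ arithmetic operations per episode.*

The dependence on $T$ is optimal up to logarithms, since multi-armed bandits are a special case. By (1), self-play has exploitability $\tilde O(HS^4A^2/\sqrt T)$ whenever each player faces an MDP against every mixed strategy of the other.

## 5 Examples

PALs needs no information about which of the first four cases it is facing.

**Fixed transitions.** Here $w_M$ does not depend on $M$, so every state is parent stationary. The losses may be adversarial.

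**Perfect recall.** Take the states to be the player's infostates, padded to a common depth. Each has a unique path and is therefore parent stationary.

**Partially nonstationary environments.** Consider a finite control task followed by an independent poker hand, as in the Cartpole and Leduc benchmark for ABCs. Every state is parent stationary. Now reverse the order, let the hand determine the starting position of the control task, and forget the hand. The poker states are parent stationary and the control states are child stationary. In both orders, $S$ counts control states rather than control histories.

**Every transition changes.** A robot moves among $S_0$ positions under fixed unknown dynamics. At each step it also sees a coin flip, whose bias $p$ the adversary chooses anew in each episode. The state records the step $h$, the position and the number $k$ of heads. Movement and the adversarial losses may depend on this state.

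Path weights have the form $p^k(1-p)^{h-1-k}w(\tau)$ with $w$ fixed. So all of the at most $S_0H^2$ states are parent stationary. Every step is adversarial, the total change can be linear in $T$, and the history tree is exponential. The tabular bounds in Section 1.1 are consequently inapplicable, linear in $T$, or exponential in $H$.

**Partial observability.** Consider finite POMDPs whose emission matrices have full column rank and least singular value at least $\sigma_0$. They are learnable with sample complexity polynomial in their size, horizon, $1/\sigma_0$ and $1/\varepsilon$ (Liu et al., 2022). Their trajectory laws are Lipschitz in polynomially many parameters, so the dimension is polynomial. Theorem 3.2 gives one algorithm for every convex set of such POMDPs. For example, the adversary may control the hidden initial distribution, or the hidden dynamics at one unknown step.

## 6 Conclusion

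For finite-dimensional classes, stationarity can be replaced at polynomial cost by the requirement that the adversary's averages stay in the class. For tabular MDPs, this requirement has an exact local description and permits efficient $\sqrt T$ regret.

Several limitations remain. RETRO is a statistical reduction and is not computationally efficient. The exponents in both upper bounds are large, and PALs has a worse dependence on $S$ and $A$ than algorithms specialized to either classical setting. We have not evaluated it empirically. General Markov games need not be admissible, as the lower bound of Tian et al. (2021) requires.

## A Convergence of RETRO

Set
$$T_0=KJ\big\lceil2\alpha^{-2}\ln(2^{m+1}KJ/\delta)\big\rceil .$$
We have $m,r=\tilde O(d)$, $K=\tilde O(nd^3/\varepsilon)$ and $1/\alpha=\tilde O(n^2d^4/\varepsilon^3)$. This gives the stated order of $T_0$.

Let $\bar M_i\in\mathcal K$ be the average environment in block $i$, and let $U_i^*$ be a net point within $\alpha$ of it. Let $Z_k\in\mathcal K$ be the average environment in phase $k$.

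Fix a function with values in $[-1,1]$. By the Azuma–Hoeffding inequality, its empirical mean in block $i$ is within $\alpha$ of its mean under $(\mu_i,\bar M_i)$, except with probability $2e^{-B\alpha^2/2}$. Take a union bound over the blocks, the tests and the loss $c$. All these estimates hold with probability at least $1-\delta$, and we work on that event.

Then $U_i^*$ passes block $i$. If $U$ also passes it, the test for $(U,U_i^*)$ gives
$$\|U-U_i^*\|_{\mu_i}\le4\alpha,\qquad\text{and hence}\qquad\|U-U_i^*\|_{q_l}\le4\alpha K/\varepsilon \tag{4}$$
for each phase $l$ that ended before block $i$.

**Lemma A.1.** *Some hypothesis $\theta^*$ has $U_i^*\in\mathcal N_{\theta^*}$ for all $i$. In particular, $\Theta$ is never empty.*

*Proof.* Call a sequence in $\mathcal K$ *separated* if its sums over distinct index sets are more than $m\alpha$ apart.

No sequence of length $m$ is separated. It has $\binom m{m/2}\ge2^{m/2}>|\mathcal N|$ index sets of size $m/2$, and their averages lie in $\mathcal K\subseteq\mathcal M$. Two averages share a net point, so the corresponding sums are within $m\alpha$.

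Take a longest separated sequence $X_1,\dots,X_j$, so $j<m$. Appending any $X\in\mathcal K$ creates two index sets with sums within $m\alpha$. Exactly one contains the new index, since the original sequence is separated. Thus $X$ is within $m\alpha$ of a $\{-1,0,1\}$-combination of $X_1,\dots,X_j$.

Replacing $X,X_1,\dots,X_j$ by nearby net points adds error at most $m\alpha$. Let $\theta^*$ list the net points chosen for $X_1,\dots,X_j$, padded arbitrarily. ∎

Say that $\theta$ *errs* in phase $k$ if it survives some block $i$ of that phase with $\|U_i^\theta-U_i^*\|_{q_k}>\varepsilon/n$. The algorithm does not observe these errors.

**Lemma A.2.** *Every hypothesis errs in fewer than $r$ phases.*

*Proof.* Suppose that $\theta$ errs in phases $k_1<\dots<k_r$. Let $F_1,\dots,F_r$ be the corresponding differences $U_i^\theta-U_i^*$. Each is within $4m\alpha$ of a $\{-1,0,1\}$-combination of the $2m$ entries of $\theta$ and $\theta^*$.

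The $2^r$ subset sums of these coefficient vectors lie in $\{-r,\dots,r\}^{2m}$. Two coincide, by the choice of $r$. So some nonzero $\sigma\in\{-1,0,1\}^r$ satisfies
$$\Big\|\sum_j\sigma_jF_j\Big\|\le4rm\alpha .$$
Let $j$ be the first index with $\sigma_j\ne0$. Applying (4) to all later differences gives
$$\|F_j\|_{q_{k_j}}\le4rm\alpha+4r\alpha K/\varepsilon\le8r\alpha K/\varepsilon\le\varepsilon/n .$$
This contradicts the error in phase $k_j$. ∎

**Lemma A.3.** $\sum_k\|Z_k-\hat Z_k\|_{q_k}\le3K\varepsilon/n$.

*Proof.* Let $z_k$ be the size of $\Theta$ at the start of phase $k$. Let $v_k$ count the hypotheses that err in that phase. Initially $|\Theta|\le2^{m^2/2}$.

Order the hypotheses from last deleted to first deleted, with survivors first. The $j$th can err only in phases with $z_k\ge j$. Lemma A.2 therefore gives
$$\sum_kv_k/z_k\le r\sum_{j\le|\mathcal N|^m}1/j\le r(1+m^2/2).$$

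There are at most $m^2/2$ phases in which $|\Theta|$ falls by more than half. Each contributes at most $2$ to the sum in the lemma. In every block of any other phase, at most a fraction $2v_k/z_k$ of the remaining hypotheses err. Hence
$$\|\bar M_i-\hat M_i\|_{q_k}\le\alpha+\varepsilon/n+4v_k/z_k .$$
The same bound holds for the phase averages. The total is at most
$$K(\alpha+\varepsilon/n)+m^2+4r(1+m^2/2)\le2K\varepsilon/n+4rm^2\le3K\varepsilon/n.\qquad∎$$

**Proof of Theorem 3.2.** By (4), $\|\bar M_i-\hat M_i\|_{\mu_i}\le5\alpha$. The mean realized loss in block $i$ is therefore at most
$$L_{\hat M_i}(\mu_i)+4\alpha\le L_{\hat M_i}(p_i)+\varepsilon+4\alpha .$$

On any $J$ loss vectors in $[0,1]^{\mathcal N}$, Hedge has average regret at most $\sqrt{\ln|\mathcal N|/(2J)}\le\varepsilon$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $U$ be a net point within $\alpha$ of $Z_k$. The mean realized loss in phase $k$ is then at most $L_{\hat Z_k}(p(U))+2\varepsilon+4\alpha$.

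Since $U\in\mathcal M$ and $q_k=q(\hat Z_k)$, Lemma 3.1 gives
$$L_{\hat Z_k}(p(U))\le\min_\pi L_{Z_k}(\pi)+\varepsilon+(n+1)\alpha+n\|Z_k-\hat Z_k\|_{q_k}.$$
Average over the phases and apply Lemma A.3. The average regret is at most $6\varepsilon+(n+5)\alpha\le7\varepsilon$, even against a separate best policy for each phase. Fewer than $KJ\le\varepsilon T$ episodes are left over. ∎

## B Convergence of PALs

Write $\mathbb E_t$ for expectation given the past and $M_t$. In each episode, the enlarged graph is an MDP with transitions $P_t$ and mean adjusted losses $\ell_t$. Let $L_t^+(\pi)$ be the expected adjusted loss of a Markov policy on this graph. Let $\eta_t^\pi$ denote its reach probabilities. We use $\ln$ for the natural logarithm.

Add to $\mathcal B$ all gates that leave states of $\mathcal B$. By Theorem 4.2, no trajectory enters $\mathcal B$ from outside. Summing Definition 4.1 over paths gives
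$$\eta_t^\pi(s)=g_t(s)\,\phi^\pi(s)\qquad(s\in\mathcal B), \tag{5}$$
where $\phi$ does not depend on $t$. For a gate, the last transition probability is absorbed into $g_t$. Normalize so that $\max_\pi\phi^\pi(s)=1$, and hence $g_t(s)\in[0,1]$. For a node that is never reachable, take $g_t=0$ and $\phi=1$. Put $\phi^\pi(s,a)=\phi^\pi(s)\pi(a\mid s)$.

The proof uses four probability estimates. For large enough $C_0$, each fails with probability at most $\delta/4$. We work on their intersection.

### B.1 Handing Over

**Lemma B.1.** *There is a Markov policy $\pi^+$ that never leaves $\mathcal B$ such that*
$$\mathrm{Reg}_T\le3\Big(\text{total adjusted loss}-\sum_tL_t^+(\pi^+)\Big)+4SA+8S\sqrt{AHT\iota}.$$

*Proof.* The original states outside $\mathcal B$ form a closed, fixed MDP $(P,\ell)$. Denote its optimal values by $V^*,Q^*\le1$.

Our first probability estimate is that, at all times and at all pairs of this MDP with $\sigma(x)<1$,
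$$|\hat\ell(x)-\ell(x)+(\hat P-P)v(x)|\le\sigma(x)\qquad\text{for all }v\in[0,1]^S .$$
This follows from Azuma–Hoeffding and a union bound over pairs, visit counts and $v\in\{0,1\}^S$. Backward induction now gives $0\le\underline V\le V^*$ and $\ell+P\underline V-\underline Q\le2\sigma$ outside $\mathcal B$. When $\sigma=1$, the last inequality uses $Q^*\le1$.

Start the planner at a state $u\notin\mathcal B$. Telescope these Bellman inequalities until just before the running sum of $2\sigma$ reaches one, and bound any remaining loss by one. The planner's expected loss is at most $\underline V(u)+\mathbb E_t[\text{rebate}]$. Its expected loss net of the rebate is thus at most $V^*(u)$.

The average of $M_1,\dots,M_T$ is an MDP, so some Markov policy $\pi^*$ is best in hindsight. Let $\pi^+$ follow $\pi^*$ and hand over exactly at gates into states outside $\mathcal B$. Then $3L_t^+(\pi^+)-2\le L_{M_t}(\pi^*)$.

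In each episode, the learner's true loss equals three times its adjusted loss, minus two, plus its rebate. Finally, the rebates always sum to at most
$$4\sum_x\big(1+2\sqrt{S\iota\,k(x)}\big)\le4SA+8S\sqrt{AHT\iota},$$
where $k(x)$ are the final counts and $\sum_xk(x)\le HT$. ∎

### B.2 Accuracy of Snapshots

Each exploration count and each meter is a sum $n$ of adapted $[0,1]$ variables over an interval. Let $\bar n$ be the sum of their conditional means. Freedman's inequality gives
$$\Pr\big(|n-\bar n|\ge y,\ \bar n\le v\big)\le2e^{-y^2/(2v+2y)} .$$
Take a union bound over intervals, pairs, edges and dyadic $v$. This yields our second estimate, valid for all these sums:
$$|\sqrt n-\sqrt{\bar n}|\le\sqrt\iota,\qquad\text{so}\qquad n\le2\bar n+2\iota,\quad\bar n\le2n+2\iota. \tag{6}$$

Fix an initial interval $I$ of an epoch. For $s\in\mathcal B$, $x=(s,a)$ and $e=(x,u)$, define
$$G_I(s)=\sum_{t\in I}g_t(s),\qquad D^\pi(s)=G_I(s)\phi^\pi(s),\qquad\bar P(e)=\frac{\sum_{t\in I}g_t(s)P_t(e)}{G_I(s)},$$
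with $0/0=0$. Put $D^\pi(x)=D^\pi(s)\pi(a\mid s)$.

By (5), every non-root $u\in\mathcal B$ satisfies $D^\pi(u)=\sum_xD^\pi(x)\bar P(x,u)$, where the sum is over pairs in $\mathcal B$. So $D^\pi$ is the path sum that defines $\tilde D^\pi$, with $\bar P$ in place of $\tilde P$. Moreover,
$$\bar n(x)=\kappa D^{\psi_s}(s),\qquad\bar n(e)=\bar n(x)\bar P(e).$$

For a kept edge leaving a node of $\mathcal B$, put $\xi_e=1-\bar P(e)/\tilde P(e)$. Put $\xi_e=0$ for other edges. Since $n(x)\ge n(e)$, (6) gives, for the former edges,
$$0\le\xi_e\le1-\Big(\frac{1-\epsilon_e}{1+\epsilon_e}\Big)^4\le8\epsilon_e\le\frac1{2\bar H}. \tag{7}$$
Kept edges have been traversed, so a kept path to a node of $\mathcal B$ lies entirely in $\mathcal B$. Let $D_0^\pi$ be the part of $D^\pi$ carried by kept paths. By (7),
$$D_0^\pi\le\tilde D^\pi\le2D_0^\pi\le2D^\pi\qquad\text{on }\mathcal B. \tag{8}$$

**Lemma B.2.** *There are at most $R=Nk_0+1$ epochs. Every snapshot taken at a refresh satisfies (2) at all nodes of $\mathcal B$.*

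*Proof.* The first claim follows from the cap on anchor changes. Suppose that (2) fails at $x=(s,a)$ with $s\in\mathcal B$, and let $\pi$ be the maximizer. By (6) and (8),
$$\kappa D^\pi(s)>4(n(x)+\iota)\ge2\bar n(x)=2\kappa D^{\psi_s}(s).$$
Hence $\phi^\pi(s)>2\phi^{\psi_s}(s)$. Also $D^\pi(s)>1$, so $\phi^\pi(s)>1/T$.

After $j$ changes at $s$, we therefore have $2^{j-1}/T<1$, and so $j<k_0$. The cap never prevents a change in $\mathcal B$. Any failure of (2) there ends the epoch before a refresh can occur. ∎

**Lemma B.3.** *Consider any snapshot held by $s\in\mathcal B$ and any Markov policy $\pi$. With $z=\sum_{e\ne0}\xi_e\beta_e^\pi(s)$,*
$$|(1+z)D^\pi(s)-\tilde D^\pi(s)|\le\Lambda/3 .$$

The coefficients $\xi_e$ do not depend on $\pi$. This is what lets us combine the local regret bounds later.

*Proof.* The empty snapshot is immediate. Otherwise (2) holds on $\mathcal B$.

*Discarded paths.* Let $e=(x,u)$ be an edge in $\mathcal B$ that is not kept. By (2), (6) and (8),
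$$D_0^\pi(x)\bar P(e)\le\frac8\kappa(2\bar n(x)+3\iota)\bar P(e)\le\frac8\kappa(2\bar n(e)+3\iota)\le\frac8\kappa(4n_0+7\iota)\le\frac{40n_0}\kappa .$$
Split each discarded path at its first such edge. The rows of $\bar P$ sum to at most one, so
$$0\le D^\pi(s)-D_0^\pi(s)\le40Nn_0/\kappa. \tag{9}$$
This finishes the proof when $\tilde D^\pi(s)=0$.

*Kept paths.* Otherwise, draw a path $\tau$ to $s$ in proportion to its snapshot weight. Put $\Xi=\sum_{e\in\tau}\xi_e\le1/2$. Then $z=\mathbb E\,\Xi$ and
$$D_0^\pi(s)/\tilde D^\pi(s)=\mathbb E\prod_{e\in\tau}(1-\xi_e).$$
The product lies between $1-\Xi$ and $1-\Xi+\Xi^2/2$. Using $z^2\le\mathbb E\,\Xi^2$ and then Cauchy–Schwarz,
$$|(1+z)D_0^\pi(s)-\tilde D^\pi(s)|\le\tilde D^\pi(s)\,\mathbb E\,\Xi^2\le\bar H\sum_{e\ne0}\xi_e^2\,\tilde D^\pi(s)\beta_e^\pi(s).$$

Consider a kept edge $e=(x,u)$ on such a path. By (7), the continuations from $u$ to $s$ have total weight at most two. Also $\tilde D^\pi(x)\le16n(x)/\kappa$ by (2), and $\tilde P(e)\le2n(e)/n(x)$. Thus
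$$\tilde D^\pi(s)\beta_e^\pi(s)\le64n(e)/\kappa .$$
Since $\xi_e^2\le64\iota/n(e)$, the error on kept paths is at most $4096\bar HN\iota/\kappa\le16Nn_0/\kappa$.

Combining this with (9) and $z\le1/2$ gives a total error of at most $76Nn_0/\kappa\le\Lambda/3$. ∎

A node's *lifetime* is a maximal interval within an epoch during which it is neither refreshed nor retired. Each node has at most $Rk_0$ lifetimes.

**Lemma B.4.** *No node of $\mathcal B$ is retired.*

*Proof.* Let $s\in\mathcal B$ hold a snapshot from $I$ during a lifetime $I'$. Suppose that the meter of $x=(s,a)$ reaches $10\Lambda$. By (6),
$$4\Lambda\le\sum_{t\in I'}g_t(s)\phi^{\pi_t}(x)b_t(x).$$
In particular, $G_{I'}(s)\ge2$. Lemma B.3 gives
$$G_I(s)\phi^{\pi_t}(x)b_t(x)\le(\tilde D^{\pi_t}(x)+\Lambda/3)\,b_t(x)\le2\Lambda .$$
Together, these inequalities imply $G_{I'}(s)\ge2G_I(s)$.

The interval of the next snapshot in the epoch contains $I'$. By induction, the $j$th such lifetime in an epoch has $2^j\le G_{I'}(s)\le T$. Hence $j<k_0$. ∎

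### B.3 Local Regret

Define by backward induction
$$W_t(x)=\ell_t(x)+\sum_uP_t(x,u)V_t(u),\qquad Q_t(x)=(1-b_t(x))W_t(x),$$
$$V_t(s)=\sum_a\pi_t(a\mid s)(1-b_t(s,a))Q_t(s,a).$$
These quantities are nonnegative. When $\pi_t$ is played and visits $x$, the estimate $\hat Q\in[0,1]$ at that step has conditional mean $Q_t(x)$.

**Lemma B.5.** *Let $s\in\mathcal B$ hold a snapshot from $I$ during a lifetime $I'$. For every $x=(s,a)$,*
$$\sum_{t\in I'}g_t(s)\big(V_t(s)-W_t(x)\big)\le12(N+1)\,\iota\,G_I(s)/\Lambda .$$

*Proof.* We omit $s$ from $\rho_t$.

*Step 1: a bound for each index.* An update after action $a_h$ requires $\tilde D^{\pi_t}(s,a_h)>\Lambda$, so $|\rho_t|\le1/6$. The definition of $\pi_t$ gives $\sum_{e,a}Y_s(e,a)\rho_t(e,a)=0$. The weights thus stay positive and their sum is constant. It follows that
$$\prod_{t\in I'}(1+\rho_t(e,a))\le N(N+1).$$

From any fixed starting time, the products of the ratios $(1+\rho_t)^{-1}/\mathbb E_t[(1+\rho_t)^{-1}]$ form a nonnegative martingale of mean one. By Ville's inequality, it ever exceeds $1/\delta'$ with probability at most $\delta'$. Take $\delta'=\delta/(4TN(N+1))$ and a union bound over starting times, pairs and indices. This is our third estimate.

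For $|y|\le1/6$ we have $(1+y)^{-1}\le1-y+2y^2$. Taking logarithms therefore gives, for every $e$ and $a$,
$$\sum_{t\in I'}\mathbb E_t[\rho_t(e,a)-2\rho_t(e,a)^2]\le\ln\frac{N(N+1)}{\delta'}\le\iota. \tag{10}$$

*Step 2: one episode.* If $\tilde D^{\pi_t}(s)\le\Lambda$, then $\rho_t=0$ and $V_t(s)=0$. Such an episode contributes zero to (10) and at most zero to the claimed sum.

Otherwise, put $b=\Lambda/\tilde D^{\pi_t}(s)<1$ and $\bar Q=\sum_{a'}\pi_t(a'\mid s)Q_t(s,a')$. Note that $b\le b_t(s,a')$ for every $a'$. Let $\gamma\le1/2$ be the total exploration probability.

Use $\hat Q^2\le\hat Q$, $\beta_e^2\le\beta_e$ and $(1-y)^2\le1+y^2$ for $y\ge0$. Also use that $b/\pi_t(a\mid s)=b_t(x)$ whenever $Q_t(x)\ne0$. Then (3) gives
$$\mathbb E_t[\rho_t(e,a)-2\rho_t(e,a)^2]\ge(1-\gamma)\frac b6\,\beta_e^{\pi_t}(s)\,\eta_t^{\pi_t}(s)\Big[\Big(1-\frac b3\Big)\bar Q-\Big(1+\frac{b_t(x)}3\Big)Q_t(x)\Big].$$

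*Step 3: combining the indices.* Multiply this inequality by $\xi_e$ and sum over $e$, with $\xi_0=1$. Let
$$\omega=(1+z)D^{\pi_t}(s)/\tilde D^{\pi_t}(s).$$
Lemma B.3 gives $|\omega-1|\le b/3$, and in particular $G_I(s)>0$. By (5), the summed right side equals
$$\frac{(1-\gamma)\Lambda\,g_t(s)}{6G_I(s)}\;\omega\Big[\Big(1-\frac b3\Big)\bar Q-\Big(1+\frac{b_t(x)}3\Big)Q_t(x)\Big].$$
The two terms satisfy
$$\omega(1-b/3)\bar Q\ge(1-b)\bar Q\ge V_t(s),$$
$$\omega(1+b_t(x)/3)Q_t(x)\le(1+b_t(x)/3)^2(1-b_t(x))W_t(x)\le W_t(x).$$
Now sum over $t$ and apply (10), using $\sum_e\xi_e\le N+1$ and $1-\gamma\ge1/2$. ∎

### B.4 Proof of Theorem 4.3

The policy $\pi^+$ of Lemma B.1 stays in $\mathcal B$. Telescoping along its trajectories and applying (5) gives
$$V_t(s_1)-L_t^+(\pi^+)=\sum_{x=(s,a):\,s\in\mathcal B}\phi^{\pi^+}(x)\,g_t(s)\big(V_t(s)-W_t(x)\big).$$
By Lemma B.4, the lifetimes of each node in this sum cover all episodes. For every snapshot interval $I$,
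$$\phi^{\pi^+}(x)G_I(s)\le\sum_{t\le T}\eta_t^{\pi^+}(x),$$
and the right sides sum over $x$ to at most $\bar HT$. Lemma B.5 therefore gives
$$\sum_t\big(V_t(s_1)-L_t^+(\pi^+)\big)\le12Rk_0(N+1)\iota\bar HT/\Lambda. \tag{11}$$

It remains to compare $V_t(s_1)$ with the learner's loss. Let $X_t=1$ in exploration episodes, and let $X_t=(1-b_t(x_1))^2\hat W_1$ otherwise. Then $X_t\in[0,1]$ and $\mathbb E_tX_t\le N\kappa+V_t(s_1)$. Our fourth estimate, from Azuma–Hoeffding, is
$$\sum_tX_t\le\sum_t\mathbb E_tX_t+\sqrt{T\iota}.$$

In an exploration episode, the adjusted loss is at most $X_t$. In any other episode, it exceeds $X_t$ by at most
$$1-\prod_h(1-b_t(x_h))^2\le2\sum_hb_t(x_h).$$
These $b_t$ are exactly the amounts added to the meters. Each meter gains at most $10\Lambda+1$ per lifetime, and nothing during retirement. This holds outside $\mathcal B$ as well.

Combining these bounds with (11), the total adjusted loss exceeds $\sum_tL_t^+(\pi^+)$ by at most
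$$N\kappa T+\sqrt{T\iota}+2Rk_0N(10\Lambda+1)+\frac{12Rk_0(N+1)\iota\bar HT}\Lambda=O\big(HN^2\iota^3\sqrt T\big).$$
Lemma B.1 and $N=3S^2A$ give the regret bound.

For each node, $\tilde D$, all $\beta_e$ and the maximizer in (2) are computed by dynamic programming in $O(N)$ operations. There are $O(N^2)$ weights, and the planner takes $O(N)$ operations. An episode therefore costs $O(N^2)$ operations. ∎

## C Additional Related Work

**Counting convex sets.** A class of small dimension can have too many convex subsets to list. Choose $2T$ unit vectors $u_t^0,u_t^1$ in dimension $O(\log T)$ whose pairwise inner products are at most $0.1$ in absolute value. Use these vectors as policies. Identify a vector $u$ with the bandit in which policy $v$ has Bernoulli loss of mean $(1+\langle u,v\rangle)/2$. The class
$$\mathcal M=\bigcup_{\sigma\in\{0,1\}^T}\operatorname{conv}\{u_t^{\sigma_t}:t\le T\}$$
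has dimension $O(\log T)$.

The midpoint of $u_t^0$ and $u_t^1$ has inner product at least $0.45$ with both. Every member of $\mathcal M$ has inner product at most $0.1$ with one of them. So no convex subset of $\mathcal M$ contains both vectors, and $2^T$ convex subsets are needed to contain all admissible sequences of length $T$. Adaptation to an unknown convex hull also appears in opportunistic approachability (Marinov et al., 2026), where the adversary's moves are observed.

**Methods behind RETRO.** Running a learner on a reference model is the device behind the lower bounds of Foster et al. (2021). The tests are those of Yatracos (1985). Lemma A.1 adapts dissociated sets from additive combinatorics (Tao and Vu, 2006). Lemma A.2 combines the pigeonhole proof of Siegel's lemma with an eluder-type argument (Russo and Van Roy, 2013). Lemma A.3 is a halving argument.

**Methods behind PALs.** Factoring reach probabilities as in (5) underlies both CFR (Zinkevich et al., 2007) and the conditioned occupancy measures of Schlisselberg et al. (2026). The local update combines time-selection regret (Blum and Mansour, 2007) with the Prod rule (Cesa-Bianchi et al., 2007). The discounts $b_t$ play the roles of implicit exploration (Neu, 2015) and dilated bonuses (Luo et al., 2021). Anchors form a policy cover, as in Misra et al. (2020), who also use backward dynamics in stationary environments. The planner is standard optimistic value iteration (Azar et al., 2017). Arranging for estimation error to enter only at second order is the principle of orthogonal estimation (Chernozhukov et al., 2018).
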